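# Dynamics of neural scaling laws in wide deep ReLU networks under Langevin training on the sphere

Claude

*Autonomous unpublished manuscript*

## Abstract

Solvable theories of noisy training replace a network by linear regression on fixed features with a power-law spectrum. We prove the scaling law of the network itself. We consider fully connected ReLU networks of any fixed depth, in kernel parametrization, whose width is at least a fixed power of the number $P$ of samples. All layers follow continuous-time Langevin dynamics, and the inputs are uniform on the $d$-sphere. For zero initial output and fixed inverse temperature $\beta$, we determine the test error of a single run up to a factor $1+o(1)$, from the onset of learning into equilibrium. With label noise, $\beta$ may also grow as $P^b$, $b<3/d$.

Thermal motion of the hidden weights erases angular frequency $\ell$ at a rate of order $\ell^2/\beta$. For power-law teachers, the error therefore follows the neural tangent kernel only up to the time $t_{\rm eq}\asymp\beta(\beta P)^{-2/(d+3)}$. It then crosses over to Gaussian process equilibrium along an explicit scaling function. At fixed $\beta$, whenever early stopping helps at leading order, the optimal stopping time decays as a power of $P$, in contrast to the $P$-independent time of the fixed-feature theory. For teachers at least as smooth as a draw from the prior, $t_{\rm eq}$ is also the sharp time scale for sampling the posterior in function space, although the relative change of the weights is then still $o(1)$.

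## 1 Introduction

Power laws appear both in the spectra of data and kernels and in the decay of the test error of large networks. Linear regression on fixed features connects the two and has become the standard solvable model of neural scaling laws. Kramp, Lindner and Helias (2026) developed its dynamical theory under Langevin training. For eigenvalues $i^{-1-\alpha}$, an isotropic teacher and weak weight decay, they found that a single exponent $\alpha/(1+\alpha)$ governs both time and data. Their optimal stopping time, $\beta\alpha/(2+2\alpha)$, does not depend on $P$.

The model is meant to describe wide networks, but a wide network has two kernels. Gradient flow is governed by the neural tangent kernel (NTK), while Langevin equilibrium is governed by the neural network Gaussian process (NNGP). For ReLU networks the two spectra have different exponents. This leaves open which scaling law a noisily trained network follows, and at what times.

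We answer this question for wide deep ReLU networks with uniform inputs on the sphere, without assuming Gaussian features. Under the assumptions of Section 3, we

- obtain the test error of a single run up to a factor $1+o(1)$, for every square-integrable teacher (Theorem 1);
- derive its scaling law for power-law teachers, with exact prefactors and the full crossover between the two kernels (Theorem 2);
- determine the best error reachable by early stopping and the scale of the optimal stopping time (Corollary 3);
- identify, at fixed temperature and for sufficiently smooth teachers, the time needed to sample the NNGP posterior in function space (Theorem 4).

## 2 Related works

Among static approaches, Canatar, Bordelon and Pehlevan (2021) computed learning curves of kernel regression, and Cohen, Malka and Ringel (2021) those of the Gaussian processes associated with wide networks. Coppola, Helias and Ringel (2025) argued by renormalization that such a process controls the equilibrium at large $P$. The decay exponents of the two ReLU kernels at any depth are due to Bietti and Bach (2021). These works do not describe the approach to equilibrium.

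Among dynamical approaches with fixed features, Bordelon, Atanasov and Pehlevan (2024) treated gradient flow, and Kramp et al. (2026) added temperature and weight decay. Velikanov and Yarotsky (2021) derived loss asymptotics for NTK gradient descent. Li, Gan, Shi and Lin (2024) proved exact error curves for kernel gradient flow. Our treatment of the random training set uses the operator concentration method of this literature (Caponnetto and De Vito, 2007).

For Langevin training of all layers, the closest work is Avidan, Li and Sompolinsky (2023). Using a path integral at infinite width and fixed $P$, they derived an integral equation with a two-time "neural dynamical kernel" that connects the NTK to the NNGP. That kernel and that equation are theirs. We prove the finite-width version that we need, and our main contribution is the solution as $P\to\infty$. Oberweis and Cayci (2025) and Tsipory et al. (2026) proved convergence bounds for the training loss under Langevin dynamics. To our knowledge, sharp time-dependent test errors were not known for such networks.

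## 3 Setup

The inputs $x_1,\dots,x_P$ are independent and uniform on $S^d\subset\mathbb R^{d+1}$, $d\ge1$. The labels are $y_\mu=\bar f(x_\mu)+\epsilon_\mu$, with a teacher $\bar f\in L^2(S^d)$ and independent $\epsilon_\mu\sim\mathcal N(0,\sigma^2)$, $\sigma\geq0$. Norms of functions refer to the uniform probability measure. A network with $L\ge1$ hidden layers of width $N$ is
$$h^0=\tfrac1{\sqrt2}(x,1),\quad z^l=W^lh^{l-1},\quad h^l=\sqrt{2/N}\,\max(z^l,0),\quad F(x;\theta)=W^{L+1}h^L,$$
with independent standard Gaussian initial weights. We use two initializations.

- **Standard:** $f=F(\cdot\,;\theta)$.
- **Mirrored:** $f=[F(\cdot\,;\theta^+)-F(\cdot\,;\theta^-)]/\sqrt2$, with $\theta^+(0)=\theta^-(0)$ and $\theta=(\theta^+,\theta^-)$. This is the usual way to start from zero output (Chizat, Oyallon and Bach, 2019). It corresponds to the initial condition of Kramp et al.

Every weight is trained, with its own noise:
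$$d\theta=-\nabla H\,dt+\sqrt{2/\beta}\,dB,\qquad H=\frac12\sum_\mu(y_\mu-f(x_\mu))^2+\frac{|\theta|^2}{2\beta}.\tag{1}$$
Gradients are those of backpropagation, with derivative $0$ at the kink. The drift is locally bounded, so a weak solution exists up to explosion. Our proof excludes explosion before time $t$ with probability tending to one. The test error $\mathcal L(t)=\frac12\|f_t-\bar f\|^2$ is not averaged over data, initialization or noise.

**Assumption A.** The quantities $d,L,\sigma,\bar f$ are fixed and $P\to\infty$. The deterministic sequences $\beta,t,N$ satisfy:

1. $\beta_0\le\beta\le P^b$ for fixed $\beta_0>0$ and $0<b<3/d$, and $\beta$ is bounded if $\sigma=0$;
2. $Pt\to\infty$ and $t\le\beta P$;
3. $N\ge P^{C_d}$, for a sufficiently large constant $C_d$ depending only on $d$.

We write $p=\beta P$ and $\tau=t/\beta$. The symbols $o_{\mathbb P}$ and $O_{\mathbb P}$ denote orders in probability, and $\asymp$ denotes equality up to constant factors.

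## 4 Theory

### 4.1 Background

Let $\kappa(q)=[\sqrt{1-q^2}+(\pi-\arccos q)q]/\pi$ and set
$$q_1=e^{-\tau}\,\frac{1+x\cdot x'}2,\qquad q_{l+1}=e^{-\tau}\kappa(q_l),\qquad K_\tau=q_{L+1},\qquad\Theta_\tau=-\partial_\tau K_\tau.\tag{2}$$
Then $K_0$ is the NNGP kernel, $\Theta_0$ is the NTK, and $\Theta_\tau$ is the kernel of Avidan et al.

Let $Y_{\ell j}$, $1\le j\le D_\ell$, be orthonormal spherical harmonics of degree $\ell$, so that $D_\ell\sim2\ell^{d-1}/(d-1)!$. Let $\bar f_\ell$ be the degree-$\ell$ part of $\bar f$. Appendix B shows that
$$K_\tau(x,x')=\sum_{m\ge1}\sum_{\ell,j}c_{m\ell}\,e^{-m\tau}\,Y_{\ell j}(x)Y_{\ell j}(x'),\qquad c_{m\ell}\ge0 .$$
The eigenvalues of $K_0$, $\Theta_0$ and $\Theta_\tau$ are therefore
$$\eta_\ell=\sum_mc_{m\ell},\qquad\lambda_\ell=\sum_mm\,c_{m\ell},\qquad\Theta_\ell(\tau)=\sum_mm\,c_{m\ell}e^{-m\tau}.$$

### 4.2 Effective equations of motion

Define features $\psi_{m\ell j}=\sqrt{mc_{m\ell}}\,Y_{\ell j}$, whose kernel is the NTK, and write $\psi_\mu=\psi(x_\mu)$. Let $M$ multiply coordinate $(m,\ell,j)$ by $m$. The effective model is $f^{\rm eff}_\tau=\psi\cdot w(\tau)$, where
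$$dw=-Mw\,d\tau+\beta\sum_\mu(y_\mu-\psi_\mu\cdot w)\psi_\mu\,d\tau+\sqrt2\,dB.\tag{3}$$
Here $w(0)=0$ in the mirrored case and $w(0)\sim\mathcal N(0,M^{-1})$ in the standard case. The Gaussian vector $w$ is cylindrical, and only its linear functionals are used.

**Proposition 1.** *Under Assumption A, for either initialization, the network and the effective model can be coupled, conditionally on the training set, so that $\|f_t-f^{\rm eff}_\tau\|=o_{\mathbb P}(1/P)$.*

The network is thus a linear model whose weight decay $m$ varies from feature to feature. The fixed-feature theory has $M=I$. The scaling law depends on which values of $m$ carry the high frequencies.

**Proposition 2.** *As $\ell\to\infty$, $\eta_\ell\sim c_0\ell^{-d-3}$ and $\lambda_\ell\sim c_1\ell^{-d-1}$, where*
$$c_0=\frac{L\,\Gamma(d)\,\Gamma(\frac{d+3}2)}{\sqrt2\,\pi^{3/2}\,\Gamma(\frac d2)},\qquad c_1=\frac{L+1}{d+1}\,c_0 .$$
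*If $m$ is drawn with probability $c_{m\ell}/\eta_\ell$, then $m/\ell^2$ converges in law to $Z=J/X$, and its mean converges to $\mathbb EZ$. Here $J$ is uniform on $\{1,\dots,L\}$ and $X$ is an independent Gamma variable of shape $(d+3)/2$ and scale one.*

### 4.3 Time course of the generalization error

Let the unlearned fraction $r_\ell$ of degree $\ell$ solve
$$r_\ell(\tau)=1-p\int_0^\tau\Theta_\ell(\tau-u)\,r_\ell(u)\,du.\tag{4}$$

**Theorem 1.** *Under Assumption A, with mirrored initialization,*
$$2\mathcal L(t)=(1+o_{\mathbb P}(1))\sum_{\ell\ge0}\Big[\|\bar f_\ell\|^2r_\ell(\tau)^2+\frac{D_\ell}{\beta P}\big(1-r_\ell(2\tau)\big)+\frac{\sigma^2D_\ell}{P}\big(1-r_\ell(\tau)\big)^2\Big].\tag{5}$$

The three terms are the bias, the thermal variance and the variance due to label noise. Only $o(P)$ modes are learned under Assumption A, so the memory induced by the random training set, which Kramp et al. study, is subleading. The memory in (4) comes from the hidden weights and is of leading order.

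## 5 Neural scaling laws

We now take a power-law teacher of smoothness $s>0$:
$$\sum_{j\ge\ell}\|\bar f_j\|^2\sim a\,\ell^{-2s},\qquad a>0.\tag{6}$$
A draw from the NNGP has $s=3/2$ almost surely. It is the isotropic teacher of Kramp et al., with $\alpha=3/d$. Define
$$\ell_t=(2c_1Pt)^{\frac1{d+1}},\qquad\ell_{\rm eq}=(c_0\beta P)^{\frac1{d+3}},\qquad\bar\ell=\min(\ell_t,\ell_{\rm eq}),\qquad t_{\rm eq}=\frac{\beta}{\ell_{\rm eq}^{2}}.$$

### 5.1 Bias and variance error

Let $R$ solve the equation
$$R(\xi,T)=1-\xi^{-d-1}\int_0^T\mathbb E\big[Ze^{-\xi^2Z(T-u)}\big]\,R(\xi,u)\,du,\tag{7}$$
which depends only on $d$ and $L$. In $T$, the solution decreases strictly from $1$ to $R(\xi,\infty)=(1+\xi^{-d-3})^{-1}$. Put
$$\mathcal B(T)=2s\int_0^\infty\xi^{-1-2s}R(\xi,T)^2\,d\xi\qquad(s\le3/2),$$
$$\mathcal V(T)=\frac2{(d-1)!}\int_0^\infty\xi^{d-1}\Big[\frac{1-R(\xi,2T)}\beta+\sigma^2\big(1-R(\xi,T)\big)^2\Big]d\xi .$$

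**Theorem 2.** *Under Assumption A and (6), with mirrored initialization, with probability tending to one,*
$$\mathcal L(t)\asymp\bar\ell^{-2s}+\bar\ell^{\,d}/P.\tag{8}$$
*More precisely:*

*(i) If $t/t_{\rm eq}\to0$, then $2\mathcal L=(1+o_{\mathbb P}(1))\,(a_1\ell_t^{-2s}+a_2\ell_t^d/P)$, where*
$$a_1=a\,\Gamma\big(1+\tfrac{2s}{d+1}\big),\qquad a_2=\tfrac2{d!}\,\Gamma\big(\tfrac1{d+1}\big)\Big[\beta^{-1}+\big(2^{\frac1{d+1}}-1\big)\sigma^2\Big].$$

*(ii) If $t/t_{\rm eq}\to T\in(0,\infty]$, then $2\mathcal L=(1+o_{\mathbb P}(1))\,\big(a\mathcal B(T)\ell_{\rm eq}^{-2s}+\mathcal V(T)\ell_{\rm eq}^d/P\big)$. The first term is omitted if $s>3/2$.*

For an NNGP teacher at fixed $\beta$, this reads
$$\mathcal L\asymp(Pt)^{-3/(d+1)}+(\beta P)^{-3/(d+3)}.$$
Time and data have different exponents.

### 5.2 Early stopping

Call a sequence of times allowed by Assumption A *optimal* if its error is at most $1+o_{\mathbb P}(1)$ times that of every other such sequence.

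**Corollary 3.** *In the setting of Theorem 2, the smallest attainable order of the test error is*
$$P^{-2s/(2s+d)}+(\beta P)^{-2s/(d+3)}.\tag{9}$$
*If $\beta$ is fixed, there are three cases.*

*(a) For $s>3/2$, $t$ is optimal if and only if $t/t^*\to1$, where*
$$t^*=\frac1{2c_1}\Big(\frac{2s\,a_1}{d\,a_2}\Big)^{\frac{d+1}{2s+d}}P^{-\frac{2s-1}{2s+d}}.$$
*Stopping improves on equilibrium by a power of $P$.*

*(b) For $s=3/2$, there is a critical amplitude $a_c\in(0,\infty]$. If $a<a_c$, stopping gains a constant factor and every optimal $t$ satisfies $t\asymp t_{\rm eq}$. If $a\ge a_c$, stopping gains nothing at leading order.*

*(c) For $s<3/2$, $t$ is optimal if and only if $t/t_{\rm eq}\to\infty$.*

At any time proportional to $\beta$, the test error has already reached its equilibrium value. A $P$-independent stopping rule therefore loses the entire leading-order gain.

Linearizing the network does not repair the fixed-feature theory. At fixed $\beta$, the argument of Appendix C also applies to NTK features with $M=I$. It gives (5) with
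$$r_\ell(\tau)=\frac{1+p\lambda_\ell e^{-(1+p\lambda_\ell)\tau}}{1+p\lambda_\ell}.$$
For $1/2<s<3/2$, that model reaches the error $P^{-2s/(2s+d)}$, whereas the network stalls at $P^{-2s/(d+3)}$ however wide it is. With label noise, (9) shows that the network recovers the faster rate exactly when it is cooled to $\beta\gtrsim P^{(3-2s)/(2s+d)}$.

### 5.3 Approach to the Bayesian posterior

Let $f^{\rm post}$ be a draw from the exact posterior of the Gaussian process $K_0$, given the training set, with noise variance $1/\beta$. At fixed $\beta$, its variance integrated over the sphere is of order $P^{-3/(d+3)}$.

**Theorem 4.** *Let Assumption A hold with fixed $\beta$ and either initialization. Suppose that $\sum_{j\ge\ell}\|\bar f_j\|^2=O(\ell^{-3})$. There is a coupling, conditionally on the training set, with*
$$\|f_t-f^{\rm post}\|^2=o_{\mathbb P}\big(P^{-3/(d+3)}\big)$$
*if and only if $t/t_{\rm eq}\to\infty$. If $t/\beta\to0$, the relative change of every weight matrix in Frobenius norm is $o_{\mathbb P}(1)$.*

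For $t_{\rm eq}\ll t\ll\beta$, the function is thus in equilibrium while the weights have hardly moved.

## 6 Discussion

By time $t\ll\beta$, thermal noise has displaced the kinks of the ReLU units by an angle of order $\sqrt{t/\beta}$. Gradient descent meanwhile builds structure at the scale $1/\ell_t$. Learning ends when these two lengths meet, which defines $t_{\rm eq}$. With more data they meet at a finer scale, and hence earlier. In the language of critical dynamics, the network has dynamic exponent two, while a fixed-feature model with uniform weight decay has dynamic exponent zero.

The results are restricted to uniform inputs, continuous time, deterministic stopping times and kernel parametrization, so they do not cover feature learning. We have not optimized the width exponent $C_d$ or evaluated $a_c$. The regime $\beta\gtrsim P^{3/d}$ remains open. There the number of learned modes can reach the order of $P$, and we expect both kinds of memory to matter.

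## Impact statement

This work is theoretical. It clarifies when a linear model can be trusted to predict the noisy training of a network.

# Appendix

Constants $c,C$ may depend on the fixed parameters, but the exponents in $P^C$ are absolute. We write $\langle\ell\rangle=1+\ell$ and $Sw=\psi(\cdot)\cdot w$, and set
$$Q=\sum_\mu\psi_\mu\psi_\mu^\top,\qquad A=M+\beta Q,\qquad g_u(q)=\frac{1-e^{-uq}}q,\qquad\Phi_\tau[y]=Sg_\tau(A)\,\beta\sum_\mu\psi_\mu y_\mu .$$
Given the training set, $f^{\rm eff}_\tau$ is Gaussian with mean $\Phi_\tau[y]$ and covariance $S\Sigma_\tau S^*$, where
$$\Sigma_\tau=g_{2\tau}(A)\ \ \text{(mirrored)},\qquad\Sigma_\tau=g_{2\tau}(A)+e^{-\tau A}M^{-1}e^{-\tau A}\ \ \text{(standard)}.\tag{10}$$
In both cases $\Sigma_\tau\le I$, because $A\ge M\ge I$. Appendix B is independent of the other appendices.

## A Effective equation of motion

### A.1 Estimates for Gaussian weights

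The next lemma adapts the conditioning argument of Arora et al. (2019) and the sign-change count of Allen-Zhu, Li and Song (2019).

**Lemma.** *Fix $x,x'$ and $\rho=e^{-u}$, $u\ge0$. Let $\theta,\theta'$ be standard Gaussian parameter vectors with entrywise correlation $\rho$. Primes refer to $(x',\theta')$. For large $N$, uniformly in $x,x',u$, with probability at least $1-1/N$,*
$$|\rho\,h^L\cdot h'^L-K_u|+|\rho\,\nabla F\cdot\nabla F'-\Theta_u|\le N^{-1/5},\tag{11}$$
$$\sup_{|v|\le N^{1/20}}|\nabla F(x;\theta+v)-\nabla F(x;\theta)|\le N^{-1/10}.\tag{12}$$

*Proof.* Write $V\prec V'$ if $|V|\le(\log N)^CV'$ outside an event of probability $O(N^{-2})$. We may assume that all weight matrices have norm at most $3\sqrt N$. Put $G^l=\sqrt{2/N}\operatorname{diag}(1_{z^l>0})$.

*Forward pass.* Given the earlier layers, the pairs $(z_i^l,z_i'^l)$ are independent Gaussians with variances $|h^{l-1}|^2,|h'^{l-1}|^2$ and covariance $\rho\,h^{l-1}\cdot h'^{l-1}$. The function $\kappa$ is Lipschitz, and $\kappa'(q)=1-\arccos(q)/\pi$ is $\frac12$-Hölder. Bernstein's inequality and induction give
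$$|h^l|^2-1\prec N^{-1/2},\qquad h^l\cdot h'^l-\kappa(q_l)\prec N^{-1/2},\qquad\operatorname{tr}G^lG'^l-\kappa'(q_l)\prec N^{-1/4}.$$
They also give $\#\{i:|z_i^l|\le N^{-3/10}\}\prec N^{7/10}$.

*Backward pass.* Set $\delta^{L+1}=1$, $b^l=(W^{l+1})^\top\delta^{l+1}$ and $\delta^l=G^lb^l$. Then $|\delta^l|\le C$ and $\nabla_{W^l}F=\delta^l(h^{l-1})^\top$.

For $1\le l<L$, let $\Pi_l$ project onto the span of $h^l,h'^l$, and let $\Pi_L=0$. Let $\mathcal F$ be generated by $W^1,W'^1$ and all $W^{l+1}\Pi_l,W'^{l+1}\Pi_l$. It determines the hidden layers of both forward passes. We can write
$$W^{l+1}=W^{l+1}\Pi_l+\tilde W^{l+1}(I-\Pi_l),$$
and likewise for $W'$. The $\rho$-correlated Gaussian pairs $(\tilde W^{l+1},\tilde W'^{l+1})$ are independent of each other and of $\mathcal F$.

Put $\tilde b^l=(\tilde W^{l+1})^\top\delta^{l+1}$. Given $\mathcal F$ and the higher layers, the pairs $(\tilde b_i^l,\tilde b_i'^l)$ are independent Gaussians with bounded variances and covariance $\rho\,\delta^{l+1}\cdot\delta'^{l+1}$. We have $b^L=\tilde b^L$ and, for $l<L$,
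$$b^l-\tilde b^l=-\Pi_l\tilde b^l+(W^{l+1}\Pi_l)^\top G^{l+1}b^{l+1}.$$
The matrices $\Pi_l$ and $(W^{l+1}\Pi_l)^\top G^{l+1}$ are $\mathcal F$-measurable, of bounded norm and of rank at most two. Downward induction gives $|b^l-\tilde b^l|\prec1$. Hence $|b^l|_\infty\prec1$, and Bernstein's inequality gives
$$\delta^l\cdot\delta'^l-\rho\,\kappa'(q_l)\,\delta^{l+1}\cdot\delta'^{l+1}\prec N^{-1/4}.$$
Differentiating (2) gives $\Theta_u=\sum_{l=1}^{L+1}q_l\prod_{j=l}^L\rho\,\kappa'(q_j)$. This proves (11).

*Perturbation.* Let hats refer to $\theta+v$. The operator norm bounds give $|\hat z^l-z^l|\le CN^{1/20}$ and $|\hat h^l-h^l|\le CN^{-9/20}$. A unit changes sign only if $|z_i^l|\le N^{-3/10}$ or $|\hat z_i^l-z_i^l|\ge N^{-3/10}$. Uniformly in $v$, the number of such units is $\prec N^{7/10}$, so $|(\hat G^l-G^l)b^l|\prec N^{-3/20}$. Finally,
$$\hat\delta^l-\delta^l=(\hat G^l-G^l)b^l+\hat G^l(\hat W^{l+1})^\top(\hat\delta^{l+1}-\delta^{l+1})+\hat G^l(v^{l+1})^\top\delta^{l+1}.$$
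Downward induction gives $|\hat\delta^l-\delta^l|\prec N^{-3/20}$, which proves (12). ∎

### A.2 Proof of Proposition 1

We use the rescaled time $u\in[0,\tau]$, where $\tau\le P$. Let $\theta^0$ solve $d\theta^0=-\theta^0du+\sqrt2\,dB$ with the initial value and noise of $\theta$. Put $f_u^0=f(\cdot\,;\theta^0_u)$ and $\Delta_\mu(u)=y_\mu-f(x_\mu;\theta_u)$. Then
$$v_u:=\theta_u-\theta_u^0=\beta\int_0^ue^{-(u-u')}\sum_\mu\Delta_\mu(u')\nabla f(x_\mu;\theta_{u'})\,du'.\tag{13}$$
We write $\|\cdot\|_u$ for the norm of $L^2([0,u];\mathbb R^P)$, with functions evaluated at the training inputs.

*Linearization.* With probability tending to one, all matrices of $\theta_u^0$ have norm at most $C\sqrt N$ throughout $[0,\tau]$. This follows from Lévy's maximal inequality on unit intervals and a union bound. On this event, $|\nabla f(x;\theta^0_u+v)|\le C$ for all $x$ and all $|v|\le N^{1/20}$.

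The errors in (11) and (12), evaluated along $\theta^0$, are then bounded, and their mean squares on this event are $O(N^{-1/5})$. By Fubini's theorem and Markov's inequality, their $L^2$ norms over times and over training or uniform inputs are at most $P^CN^{-1/10}$, with probability tending to one. The same holds with one time fixed at $\tau$.

As long as $|v|\le N^{1/20}$, equation (13) gives $|v_u|\le P^C\|\Delta\|_u$. Integrate the gradient along the segment from $\theta_u^0$ to $\theta_u$ and insert (13). The chain rule holds almost everywhere on the segment, because a Lipschitz preactivation has zero derivative almost everywhere on its zero set. We obtain
$$f(x;\theta_u)=f_u^0(x)+\beta\int_0^u\sum_\mu\Theta_{u-u'}(x,x_\mu)\Delta_\mu(u')\,du'+E_u(x).\tag{14}$$
By Cauchy–Schwarz, $\|E\|_u\le P^CN^{-1/10}\|\Delta\|_u$. At $u=\tau$ the same bound holds for the norm of $E_\tau$ on the sphere.

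*Stability.* The Volterra operator in (14) is nonnegative on $L^2([0,u];\mathbb R^P)$. Indeed, if $\dot\chi=-M\chi+\sum_\mu\psi_\mu\Delta_\mu$ and $\chi(0)=0$, its quadratic form is $\beta\int(\dot\chi+M\chi)\cdot\chi\ge0$. Therefore
$$\|\Delta\|_u\le\|y-f^0\|_u+\|E\|_u.$$
For large $C_d$ we can absorb the last term. Since $y_\mu$ and $f^0$ have bounded second moments, $\|\Delta\|_u\le P^C$ with probability tending to one. Thus $|v_u|\le P^C<N^{1/20}$, and by continuity the estimates hold up to $u=\tau$.

Let $f^{\rm lin}$ solve (14) with $E=0$. Applying the same positivity to the difference gives $\|f_t-f_\tau^{\rm lin}\|\le P^CN^{-1/10}$.

*Gaussian comparison.* The effective model also solves (14) with $E=0$. Its forcing is centered Gaussian, with covariance $K_{|u-u'|}$ in the standard case and $K_{|u-u'|}-K_{u+u'}$ in the mirrored case.

Given the hidden weights of $\theta^0$, the forcing $f^0$ is also centered Gaussian, because it is linear in the readout. Weights of one copy have correlation $e^{-|u-u'|}$, and weights of the two mirrored copies have correlation $e^{-u-u'}$. So (11) bounds the difference of the two covariance kernels, including on the diagonal.

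The output at time $\tau$ is the sum of the forcing at time $\tau$, a fixed function of the training set, and a linear image of the forcing on the training inputs. This linear map has Hilbert–Schmidt norm at most $P^C$. Hence $f_\tau^{\rm eff}$ and $f_\tau^{\rm lin}$ are conditionally Gaussian with equal means. With probability tending to one, their covariances $\mathcal C,\mathcal C'$ satisfy
$$\|\mathcal C-\mathcal C'\|_{\rm HS}+|\operatorname{tr}(\mathcal C-\mathcal C')|\le P^CN^{-1/5}.$$
Moreover $\mathcal C-\mathcal C'\le\mathcal C\le SS^*$. By Proposition 2, the eigenvalues of $SS^*$ beyond the $n$-th sum to $O(n^{-1/d})$. Therefore
$$\|\mathcal C-\mathcal C'\|_1=2\operatorname{tr}(\mathcal C-\mathcal C')_+-\operatorname{tr}(\mathcal C-\mathcal C')\le\sqrt n\,P^CN^{-1/5}+Cn^{-1/d}.$$
Take $n=\lceil N^{1/5}\rceil$, so that the right side is $o(P^{-2})$ for large $C_d$. Drive both Gaussians by the same white noise. Their mean squared distance is then $\|\mathcal C^{1/2}-\mathcal C'^{1/2}\|_{\rm HS}^2$, which is at most $\|\mathcal C-\mathcal C'\|_1$ by the inequality of Powers and Størmer (1970). ∎

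## B Spectrum of relaxation rates

We prove Proposition 2. The Taylor coefficients of $\kappa$ are nonnegative and sum to one. If we replace $(1+x\cdot x')/2$ by $e^{-v}$ in (2), then $K_\tau$ becomes $\mathbb Ee^{-\tau m-vk}$ for random integers $m\ge1$ and $k\ge0$. This extends the branching representation of compositional kernels (Liang and Tran-Bach, 2022) by the variable $m$.

Iterating $\kappa(1-\varepsilon)=1-\varepsilon+\frac{2\sqrt2}{3\pi}\varepsilon^{3/2}+O(\varepsilon^2)$ gives, for small $\tau,v\ge0$,
$$\mathbb Ee^{-\tau m-vk}=1-(L+1)\tau-v+\frac{2\sqrt2}{3\pi}\sum_{l=1}^L(v+l\tau)^{3/2}+O\big((\tau+v)^2\big).\tag{15}$$
Thus $\mathbb Em=L+1$, and $\mathbb E(e^{-um}-1+um)\le Cu^{3/2}$ for all $u>0$. It follows that
$$\mathbb E[m\,1_{m>1/u}]\le Cu^{1/2},\qquad\mathbb E[m^2e^{-um}]\le Cu^{-1/2}.\tag{16}$$

*Joint tail of $(m,k)$.* Let $\nu_\ell$ be $\ell^3$ times the law of $(\zeta_1,\zeta_2)=(m,k)/\ell^2$. Let $\nu$ put the measure $2^{-1/2}\pi^{-3/2}\zeta_2^{-5/2}d\zeta_2$ on each of the rays $\zeta_1=l\zeta_2$, $1\le l\le L$. Since
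$$\int_0^\infty(e^{-u\zeta}-1+u\zeta)\,\zeta^{-5/2}d\zeta=\tfrac43\sqrt\pi\,u^{3/2},$$
equation (15) says that the $\nu_\ell$-integral of $e^{-\tau\zeta_1-v\zeta_2}-1+\tau\zeta_1+v\zeta_2$ converges to its $\nu$-integral, for all $\tau,v\ge0$.

Take second differences in $(\tau,v)$ in the direction $(1,1)$, which removes the affine terms. With $\varphi=(1-e^{-\zeta_1-\zeta_2})^2$, the Laplace transforms of the finite measures $\varphi\nu_\ell$ then converge to that of $\varphi\nu$, including at the origin. Hence $\varphi\nu_\ell\to\varphi\nu$ weakly.

*Projection on harmonics.* The variable $u=(1+x\cdot x')/2$ has law Beta$(d/2,d/2)$, and the normalized zonal polynomial of degree $\ell$ is ${}_2F_1(-\ell,\ell+d-1;d/2;1-u)$. By the Funk–Hecke and Chu–Vandermonde formulas, the kernel $u^k$ has eigenvalue
$$\gamma_{k\ell}=\frac{\Gamma(d)\,\Gamma(k+d/2)}{\Gamma(d/2)\,\Gamma(k+d)}\prod_{j=0}^{\ell-1}\frac{k-j}{k+d+j}$$
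in degree $\ell$. This is positive for $k\ge\ell$ and zero otherwise. Hence $c_{n\ell}=\mathbb E[1_{m=n}\gamma_{k\ell}]\ge0$. Since $k$ is unbounded, every $\eta_\ell$ is positive.

For $k=\ell^2\zeta_2$ and $\ell\ge2$,
$$\ell^d\gamma_{k\ell}\le C\zeta_2^{-d/2}e^{-1/(4\zeta_2)},\qquad\ell^d\gamma_{k\ell}\to\frac{\Gamma(d)}{\Gamma(d/2)}\,\zeta_2^{-d/2}e^{-1/\zeta_2}.$$
The convergence is locally uniform on $(0,\infty)$. By the upper bound, $\ell^d\gamma_{k\ell}/\varphi$ converges uniformly to a bounded continuous function. For bounded continuous $h$ we conclude that
$$\ell^{d+3}\sum_mc_{m\ell}\,h(m/\ell^2)\to\frac{\Gamma(d)}{\sqrt2\,\pi^{3/2}\,\Gamma(d/2)}\sum_{l=1}^L\int_0^\infty h(l\zeta)\,\zeta^{-\frac{d+5}2}e^{-1/\zeta}d\zeta=c_0\,\mathbb Eh(Z).$$
By (16) and $\gamma_{k\ell}\le C\langle\ell\rangle^{-d}$, we have $\sum_{m>n\ell^2}mc_{m\ell}\le Cn^{-1/2}\ell^{-d-1}$. So the means converge as well, and $\mathbb EZ=(L+1)/(d+1)$. ∎

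We record two consequences, uniform in $\ell\ge0$ and $u>0$:
$$\hat\Theta_\ell(1/u):=\sum_m\frac{mc_{m\ell}}{m+1/u}\asymp\min(\eta_\ell,u\lambda_\ell),\qquad0\le-\Theta_\ell'(u)\le C\langle\ell\rangle\lambda_\ell\,u^{-1/2}.\tag{17}$$
In the first relation, the upper bound holds term by term. The lower bound holds because $m\ge c\langle\ell\rangle^2$ carries a fixed fraction of $\eta_\ell$. The second relation follows from (16).

## C Generalization error

### C.1 Population dynamics

Let $\Lambda=S^*S=\mathbb E\psi\psi^\top$ and $A_0=M+p\Lambda$. For each $(\ell,j)$, the operator $A_0$ has the block $A_\ell=M+p\chi_\ell\chi_\ell^\top$, where $\chi_\ell=(\sqrt{mc_{m\ell}})_m$.

Let $w^{\rm pop}$ solve (3) from zero, without thermal or label noise and with the sum over samples replaced by its expectation. Its residual is $e_u=\bar f-Sw^{\rm pop}(u)=\sum_\ell r_\ell(u)\bar f_\ell$, where $r_\ell$ solves (4) and
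$$1-r_\ell(u)=p\,\chi_\ell^\top g_u(A_\ell)\chi_\ell,\qquad r_\ell(\infty)=\frac1{1+p\eta_\ell}.$$
In particular, $r_\ell$ is completely monotone.

Set $\omega=1/\tau$, $B=A_0+\omega$ and $U=pB^{-1/2}\Lambda B^{-1/2}$. We also allow $\tau=\infty$, with $\omega=0$, $g_\infty(q)=1/q$ and $\bar\ell=\ell_{\rm eq}$. The nonzero eigenvalues of $U$ are
$$U_\ell=\frac{p\hat\Theta_\ell(\omega)}{1+p\hat\Theta_\ell(\omega)},$$
with multiplicity $D_\ell$. Since $1\le(q+\omega)g_\tau(q)\le(q+\omega)g_{2\tau}(q)\le3$, we have $U_\ell\le1-r_\ell(\tau)\le1-r_\ell(2\tau)\le3U_\ell$. Together with (17), this gives
$$r_\ell(\tau)\le C\min\big(1,\langle\ell\rangle/\bar\ell\big)^{d+1},\qquad1-r_\ell(2\tau)\le C\min\big(1,\bar\ell/\langle\ell\rangle\big)^{d+1},\tag{18}$$
$$\mathcal N:=\operatorname{tr}U\asymp\sum_\ell D_\ell\big(1-r_\ell(2\tau)\big)\asymp\sum_\ell D_\ell\big(1-r_\ell(\tau)\big)^2\asymp\bar\ell^{\,d}.\tag{19}$$
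Under Assumption A, $\mathcal N\to\infty$ and $\mathcal N\le CP^{1-c}$.

### C.2 Variance part

Let $\hat U=\beta B^{-1/2}QB^{-1/2}$. It is the empirical second moment of the vectors $\sqrt p\,B^{-1/2}\psi_\mu$. By the addition theorem, these have squared norm exactly $\mathcal N$.

We use Rudelson's inequality in the dimension-free form of Oliveira (2010). For $P$ i.i.d. vectors of squared norm at most $\mathcal N$ and second moment $U\le I$, and for $0<\delta\le1$,
$$\mathbb P(\|\hat U-U\|\ge\delta)\le4P^2e^{-cP\delta^2/\mathcal N}.$$
It extends to infinite dimension by truncation. Thus
$$Y:=B^{1/2}(A+\omega)^{-1}B^{1/2}=(I+\hat U-U)^{-1}\to I$$
in norm, in probability. We work on the event $\|Y\|\le2$, where
$$\|B^{1/2}h(A)B^{1/2}\|\le2\sup_{q\ge0}\,(q+\omega)|h(q)|.\tag{20}$$

For $u\in\{\tau,2\tau\}$ put $\Gamma_u=B^{1/2}g_u(A)B^{1/2}$, and define $\Gamma_u^0$ with $A_0$ in place of $A$. We claim that
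$$\|\Gamma_u-\Gamma_u^0\|=o_{\mathbb P}(1).\tag{21}$$
For $\tau=\infty$ this is the statement $Y\to I$. Otherwise $(q+\omega)g_u(q)$ is a fixed continuous function of $\omega/(q+\omega)\in[0,1]$. By (20) and the Weierstrass theorem, it suffices to treat monomials. For these,
$$B^{1/2}\omega^n(A+\omega)^{-n-1}B^{1/2}=Y(\omega B^{-1}Y)^n,$$
and (21) follows from $Y\to I$ and $\|\omega B^{-1}\|\le1$.

Given the inputs, the mirrored effective model is Gaussian. Its covariance, including label noise, is
$$S\big[g_{2\tau}(A)+\sigma^2\beta^2g_\tau(A)Qg_\tau(A)\big]S^*.$$
Since $\|SB^{-1/2}\|^2\le1/p$, this operator has norm $O(1/P)$. Its trace is
$$\frac1p\operatorname{tr}(U\Gamma_{2\tau})+\frac{\sigma^2}P\operatorname{tr}(U\Gamma_\tau\hat U\Gamma_\tau).$$
Replacing $\Gamma,\hat U$ by $\Gamma^0,U$ costs $o_{\mathbb P}(\mathcal N/P)$ and yields exactly the two variance terms in (5).

### C.3 Bias part

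We show that
$$\big\|\Phi_\tau[(\bar f(x_\mu))_\mu]-(\bar f-e_\tau)\big\|^2=o_{\mathbb P}(\mathcal N/P).\tag{22}$$
For $e\in L^2$ define $\Xi(e)=\beta\sum_\mu\psi_\mu e(x_\mu)-p\,\mathbb E[\psi e]$. By independence,
$$\mathbb E|B^{-1/2}\Xi(e)|^2\le\beta\mathcal N\|e\|^2.$$

Subtracting the population equation from the empirical one shows that the function in (22) is $S\int_0^\tau e^{-(\tau-u)A}\Xi(e_u)\,du$. After integration by parts on $[\tau/2,\tau]$, the integral equals
$$\int_0^{\tau/2}e^{-(\tau-u)A}\Xi(e_u)\,du+g_{\tau/2}(A)\,\Xi(e_{\tau/2})+\int_{\tau/2}^\tau g_{\tau-u}(A)\,\Xi(\dot e_u)\,du .$$
The bound (20) is $C/\tau$ for the first operator and $C$ for the other two. Convexity of $r_\ell$ gives $\|\dot e_u\|\le2\|e_{u/2}\|/u$. Since $\|e_u\|$ decreases, the norm in (22) is
$$O_{\mathbb P}\big(\sqrt{\mathcal N/P}\big)\int_0^1\|e_{v\tau}\|\,dv .$$
By (18), $r_\ell(v\tau)\to0$ for each fixed $\ell$ and $v>0$. The integral therefore tends to zero by dominated convergence. For $\tau=\infty$, the function is $SA^{-1}\Xi(e_\infty)$ and the same bound applies. This proves (22).

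### C.4 Proof of Theorem 1

A Gaussian vector $V$ with covariance $\mathcal C$ and any mean satisfies
$$\operatorname{Var}\|V\|^2\le4\|\mathcal C\|\,\mathbb E\|V\|^2.\tag{23}$$
Assumption A gives $\beta^{-1}+\sigma^2\asymp1$. By (19), the sum in (5) is therefore at least $c\mathcal N/P$. Sections C.2 and C.3 identify this sum, up to a factor $1+o_{\mathbb P}(1)$, with the conditional mean of $\|f^{\rm eff}_\tau-\bar f\|^2$. By (23), the relative conditional variance is $O_{\mathbb P}(1/\mathcal N)$, which tends to zero. Proposition 1 transfers the result to the network. ∎

## D Derivation of the scaling laws

By (6), the measures $\bar\ell^{2s}\sum_\ell\|\bar f_\ell\|^2\delta_{\ell/\bar\ell}$ converge vaguely on $(0,\infty)$ to $2sa\,\xi^{-1-2s}d\xi$. Similarly, $\bar\ell^{-d}\sum_\ell D_\ell\delta_{\ell/\bar\ell}$ converges to $2\xi^{d-1}d\xi/(d-1)!$.

Summing (18) over dyadic blocks shows that very small and very large $\xi$ contribute negligibly to the variance terms. The same holds for the bias if $s<d+1$, and in particular if $s\le3/2$. For every $s$, large $\xi$ contributes negligibly to the bias. It remains to find the limits of $r_\ell$ and to treat small $\xi$ when $s>3/2$.

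### D.1 Before the crossover

If $t/t_{\rm eq}\to0$, then $\bar\ell=\ell_t$ eventually and $\ell_t^2\tau\to0$. Differentiating (4) gives $r_\ell'=-p\lambda_\ell r_\ell+p|\Theta_\ell'|*r_\ell$. Hence
$$r_\ell(\tau)-e^{-p\lambda_\ell\tau}=\lambda_\ell^{-1}\big(|\Theta_\ell'|*\tilde r_\ell\big)(\tau),\qquad\tilde r_\ell=p\lambda_\ell e^{-p\lambda_\ell\,\cdot}*r_\ell .$$
Suppose that $\langle\ell\rangle^2\tau\le1$. For $u\le\tau$, Section C.1 and (17) give $r_\ell(u)\le C/(1+p\lambda_\ell u)$, and therefore $\tilde r_\ell(u)\le C\min\{1,(p\lambda_\ell u)^{-1/2}\}$. The second bound in (17) now yields
$$0\le r_\ell(\tau)-e^{-p\lambda_\ell\tau}\le C\langle\ell\rangle\min\big\{\sqrt\tau,\,(p\lambda_\ell)^{-1/2}\big\}.\tag{24}$$
If $\ell/\ell_t\to\xi\in(0,\infty)$, both $r_\ell(\tau)^2$ and $r_\ell(2\tau)$ thus tend to $\exp(-\xi^{-d-1})$.

For $s>3/2$, replace $r_\ell$ by the exponential for all $\ell\le\ell_t$. By (24), this changes the residual by a squared norm of at most
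$$\frac Cp\sum_{\ell\le\ell_t}\langle\ell\rangle^{d+3}\|\bar f_\ell\|^2=o(\ell_t^d/p).$$
This is negligible against the variance, and the exponential itself suppresses small $\xi$ for every $s$.

The constants in (i) follow from
$$2s\int_0^\infty\xi^{-1-2s}e^{-\xi^{-d-1}}d\xi=\Gamma\big(1+\tfrac{2s}{d+1}\big),\qquad\int_0^\infty\xi^{d-1}\big(1-e^{-\xi^{-d-1}}\big)d\xi=\tfrac1d\,\Gamma\big(\tfrac1{d+1}\big),$$
together with $(1-e^{-x/2})^2=2(1-e^{-x/2})-(1-e^{-x})$.

### D.2 Crossover and equilibrium

Let $\ell/\ell_{\rm eq}\to\xi\in(0,\infty)$. By Proposition 2,
$$p\,\ell_{\rm eq}^{-2}\,\Theta_\ell(u/\ell_{\rm eq}^2)\to\xi^{-d-1}\,\mathbb E\big[Ze^{-\xi^2Zu}\big],$$
pointwise and boundedly in $u\ge0$. Gronwall's inequality gives $r_\ell(T/\ell_{\rm eq}^2)\to R(\xi,T)$, locally uniformly in $T$. In particular, $R(\xi,\cdot)$ is completely monotone.

The kernel of (7) has total mass $\xi^{-d-3}$, so $R(\xi,\infty)=(1+\xi^{-d-3})^{-1}$. A nonconstant completely monotone function is strictly decreasing. Since $r_\ell(\infty)\to R(\xi,\infty)$, monotonicity extends the convergence to the case $t/t_{\rm eq}\to\infty$.

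This proves (ii) for $s\le3/2$. For $s>3/2$, (18) bounds the bias by $C\ell_{\rm eq}^{-2\min(s,7/4)}$. This is negligible, because $\ell_{\rm eq}^d/P=c_0\beta\ell_{\rm eq}^{-3}$. Finally, (8) follows from (i) and (ii) by passing to subsequences. This completes the proof of Theorem 2. ∎

### D.3 Optimal generalization error

Minimizing (8) over $\bar\ell\le\ell_{\rm eq}$ gives (9). Now fix $\beta$.

For $s>3/2$, the expression in (i) has its unique minimum at $\ell_t^{2s+d}=2sa_1P/(da_2)$. This value of $\ell_t$ is $o(\ell_{\rm eq})$, and the resulting error is polynomially smaller than in (ii). This proves (a).

For $s=3/2$, times $t\ll t_{\rm eq}$ give errors much larger than $\ell_{\rm eq}^{-3}$. In regime (ii), $2\ell_{\rm eq}^3\mathcal L$ tends to $a\mathcal B(T)+c_0\beta\mathcal V(T)$. This function is continuous on $(0,\infty]$ and diverges at zero by Fatou's lemma. Since $\mathcal B$ decreases strictly and $\mathcal V$ increases strictly, (b) holds with
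$$a_c=\sup_{0<T<\infty}\frac{c_0\beta\,[\mathcal V(\infty)-\mathcal V(T)]}{\mathcal B(T)-\mathcal B(\infty)}>0 .$$

For $s<3/2$, the bias dominates in both regimes, and $\mathcal B(T)>\mathcal B(\infty)$ for every finite $T$. This proves (c). ∎

## E Stationary limit

We prove Theorem 4. By Proposition 1, we may work with the effective model. Since $\psi(x)^\top M^{-1}\psi(x')=K_0(x,x')$, the exact posterior has mean $\Phi_\infty[y]$ and covariance $SA^{-1}S^*$. By Section C.2, this covariance has norm $O_{\mathbb P}(1/P)$ and trace $(1+o_{\mathbb P}(1))v_P$, where
$$v_P=\frac1p\sum_\ell D_\ell\big(1-r_\ell(\infty)\big)\asymp P^{-3/(d+3)}.$$

*Means.* Put $\delta_\ell=r_\ell(\tau)-r_\ell(\infty)$. Since $A_0\le B$, the estimates (20) and (21) remain true with the outer factors $B^{1/2}$ replaced by $A_0^{1/2}$. Applying Sections C.2 and C.3 at times $\tau$ and $\infty$ gives
$$\|\Phi_\tau[y]-\Phi_\infty[y]\|^2=O_{\mathbb P}\Big(\sum_\ell\big(\|\bar f_\ell\|^2+\sigma^2D_\ell/P\big)\delta_\ell^2\Big)+o_{\mathbb P}(v_P).\tag{25}$$

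*Mirrored initialization.* By (10), the posterior fluctuation equals, in law, the fluctuation at time $\tau$ plus an independent Gaussian. The total variance of this Gaussian is $V_1+o_{\mathbb P}(v_P)$, where
$$V_1=\frac1p\sum_\ell D_\ell\big(r_\ell(2\tau)-r_\ell(\infty)\big).$$

*Standard initialization.* Here
$$\Sigma_\tau=A^{-1}+e^{-\tau A}A^{-1}\big(\beta^2QM^{-1}Q+\beta Q\big)A^{-1}e^{-\tau A}.$$
The fluctuation at time $\tau$ thus equals, in law, the posterior fluctuation plus $\Phi_\infty[y']-\Phi_\tau[y']$. The independent labels $y'$ come from an NNGP draw $f'$ with noise variance $1/\beta$.

By (22), applied conditionally on $f'$, we may replace the noiseless part of this term by $\sum_\ell\delta_\ell f'_\ell$, at a cost $o_{\mathbb P}(\sqrt{v_P})$ in norm. The additional Gaussian then has total variance $V_2+o_{\mathbb P}(v_P)$, where
$$V_2=\sum_\ell D_\ell\,(\eta_\ell+1/p)\,\delta_\ell^2 .$$
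By (18), its covariance has norm $O_{\mathbb P}(1/P+\max_\ell\eta_\ell r_\ell^2)=O_{\mathbb P}(\bar\ell^{-d-3})$.

Moreover, $v_P+V_2\ge c\bar\ell^{-3}$. This is clear if $\ell_t\gtrsim\ell_{\rm eq}$. If $\ell_t\ll\ell_{\rm eq}$, it follows from (24), which gives $\delta_\ell\ge c$ for $\ell_t\le\ell\le2\ell_t$. Hence (23) gives concentration of squared norms for both initializations.

*Sufficiency.* Let $t/t_{\rm eq}\to\infty$. By Section D.2, $\delta_\ell\to0$ uniformly for $\ell/\ell_{\rm eq}$ in compact subsets of $(0,\infty)$. The remaining degrees are controlled by (18) and the bound on the teacher. So $V_1$, $V_2$ and (25) are all $o_{\mathbb P}(v_P)$, and the decompositions above provide the coupling.

*Necessity.* Suppose that $t\le Tt_{\rm eq}$ along a subsequence. Strict monotonicity of $R$ gives $\delta_\ell\ge r_\ell(2\tau)-r_\ell(\infty)\ge c$ for $\ell_{\rm eq}\le\ell\le2\ell_{\rm eq}$. Hence $V_1,V_2\ge cv_P$. In the mirrored case, (23) gives
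$$\|f_\tau^{\rm eff}-\Phi_\tau[y]\|^2\le(1-c+o_{\mathbb P}(1))v_P,\qquad\|f^{\rm post}-\Phi_\tau[y]\|^2\ge(1-o_{\mathbb P}(1))v_P.$$
In the standard case it gives
$$\|f_\tau^{\rm eff}-\Phi_\infty[y]\|^2\ge(1+c-o_{\mathbb P}(1))v_P,\qquad\|f^{\rm post}-\Phi_\infty[y]\|^2=(1+o_{\mathbb P}(1))v_P.$$
Under any coupling, the triangle inequality then gives $\|f_\tau^{\rm eff}-f^{\rm post}\|^2\ge c'v_P$ with probability tending to one.

*Weights.* Each entry of $\theta^0_\tau-\theta^0_0$ has variance $2(1-e^{-\tau})\le2t/\beta$. Appendix A gives $|\theta_\tau-\theta_\tau^0|\le N^{1/20}$ with probability tending to one, and every weight matrix has at least $N$ entries. The relative change of each matrix is therefore $o_{\mathbb P}(1)$ when $t/\beta\to0$. ∎
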